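# Tight Analysis of Local GD on Shuffled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case rate of local gradient descent with random epoch lengths when smooth convex losses are shuffled once and dealt to $M$ devices, $n$ to each. The bounds hold in every dimension and assume no similarity of Hessians. In the low accuracy regime, where the method only ties with gradient descent on arbitrarily split data, we find the factor of communication that shuffling saves. If the losses share a minimizer, this factor is $n$ down to an accuracy of order $1/(nM)$. It then decays to $\sqrt n$ and stays there at all finer accuracies. The decay occurs because the shared model memorizes which device holds which sample.

## 1 Introduction

Consider the training problem
$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1N\sum_{i=1}^N\phi_i(x)=\frac1M\sum_{m=1}^M f_m(x)\Big\},\qquad f_m=\frac1n\sum_{i:\,\pi(i)=m}\phi_i ,$$
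where $N=nM$, every loss $\phi_i$ is convex and $L$-smooth, and $\pi$ assigns $n$ samples to each of $M$ devices. We solve it with Algorithm 1.

> **Algorithm 1 (Local GD).** Given a stepsize $\gamma$ and synchronization times $0=t_0<t_1<\cdots$, set $x_0^m=x_0$ for all $m$. For $t=0,\dots,T-1$, compute
> $$x^m_{t+1/2}=x_t^m-\gamma\nabla f_m(x_t^m),\qquad x_{t+1}^m=\begin{cases}\hat x_{t+1/2}&\text{if }t+1\in\{t_1,t_2,\dots\},\\ x^m_{t+1/2}&\text{otherwise.}\end{cases}$$
> A hat denotes the average over devices. The output is $\bar x_T=\frac1T\sum_{t<T}\hat x_t$.

Let $x_*$ minimize $f$, with $\|x_0-x_*\|\le B$ and $\frac1M\sum_m\|\nabla f_m(x_*)\|^2\le\sigma^2$. Khaled, Mishchenko and Richtárik [1, Theorem 1] proved that if epochs have at most $H$ steps and $\gamma\le\frac1{4LH}$, then
$$f(\bar x_T)-f(x_*)\le\frac{2B^2}{\gamma T}+24L\gamma^2H^2\sigma^2.\tag{1}$$
For accuracies $\epsilon\gtrsim\sigma^2/L$, this gives the $O(LB^2/\epsilon)$ communication rounds of gradient descent (GD). When $\pi$ is arbitrary, the resulting rate is known to be tight [2, 3, 4].

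The authors of [1] also remark that a bound in terms of $\sigma$ is tight for i.i.d. data. We test this remark on the i.i.d. split used in federated learning experiments [5], where the data is shuffled once and then partitioned. We find that it is correct for the stepsizes that (1) allows, but that the restriction on $\gamma$ costs up to a factor of $n$ in communication.

Earlier work models i.i.d. data in two ways, and neither covers this setting. The first draws fresh samples at every step [6, 3]. Here the same samples are reused indefinitely, so the iterates become correlated with $\pi$.

The second assumes that the local Hessians differ by at most $\kappa$, with $\kappa\approx L/\sqrt n$ in mind [7]. The best convex guarantees of this kind that we know are those of Patel et al. [8]. After $R$ rounds they contain a term $(L\kappa^2)^{1/3}B^2/R^{2/3}$ or $\kappa B^2/\sqrt R$. The same paper proves a lower bound of order $\min\{LB^2/R,\ \kappa B^2/\sqrt R\}$, so $\kappa=L/\sqrt n$ cannot by itself give any advantage over GD beyond $n$ rounds. We show that shuffling can. Moreover, shuffling need not make $\kappa$ small. If $M=2$ and $\phi_i=\frac L2\sum_{S\ni i}x_S^2$, with one coordinate for each $n$-subset $S$, then every split has $\kappa\asymp L$.

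Random partitions have also been exploited by variance-reduced methods for strongly convex problems, either with a second sample on each device [9] or for least squares [10]. Those results do not concern local GD.

Our upper bound compares runs on neighboring assignments, as in algorithmic stability [11, 12, 13], which was applied to local SGD in [14]. Stability bounds deteriorate with the length of the run. The new ingredient is a cancellation between the instability and the variance of the local models (Lemma 2), which remains useful at every horizon. Random synchronization times were used earlier in [15].

## 2 Convergence of Local GD on Shuffled Data

### 2.1 Assumptions and notation

**Assumption 1.** We have $n\ge3$ and $M\ge2$. Each $\phi_i$ is convex and $L$-smooth, and $f$ has a minimizer $x_*$ with $\|x_0-x_*\|\le B$. The assignment $\pi$ is uniform among those with $n$ samples per device, and $\mathbb E\frac1M\sum_m\|\nabla f_m(x_*)\|^2\le\sigma^2$.

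Throughout, Assumption 1 holds, $0<\gamma\le1/L$ and $T\ge H$. A schedule is *periodic* if $t_p=pH$. It is *random* if the gaps $t_{p+1}-t_p$ are uniform on $\{1,\dots,H\}$, independently of each other and of $\pi$. Both fit the setting of [1]. We put
$$R=\frac TH,\qquad \eta=\gamma H,\qquad \tau=\gamma T=\eta R,\qquad \theta=\min\Big\{1,\frac{R+M}{N}\Big\}.$$
A random schedule has at least $\lfloor R\rfloor$ synchronizations in $[1,T]$. By Wald's identity, it has at most $2R+1\le3R$ in expectation. So $R$ measures communication for both schedules.

We write $\mathrm{Err}$ for the supremum of $\mathbb Ef(\bar x_T)-f(x_*)$ over all dimensions and all problems satisfying Assumption 1. The Bregman divergence is $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

### 2.2 Analysis

Draw two sample indices $i,j$ uniformly and independently of everything else, and let $a=\pi(i)$ and $b=\pi(j)$. Let $\pi'$ be $\pi$ with these two samples exchanged. Run the method on $\pi'$ with the same schedule, mark this run by primes, and put $\delta^m_t=x_t^m-x_t'^m$. For integer and half-integer $t$, define
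$$D_t=\mathbb E\,D_{\phi_i}(x_t^a,x_*),\qquad G_t^2=\mathbb E\|\nabla\phi_i(x_t^a)\|^2,\qquad V_t=\mathbb E\frac1M\sum_m\|x_t^m-\hat x_t\|^2,$$
$$\Psi_t=\frac n4\,\mathbb E\sum_m\|\delta_t^m\|^2,\qquad U_t=\frac n4\,\mathbb E\sum_m\|\delta_t^m-\hat\delta_t\|^2 .$$
Thus $D_t$ measures how well devices fit their own samples, and $\Psi_t$ measures how strongly the models depend on the assignment. The first of these is small even for long epochs.

**Lemma 1.** For the random schedule, $\bar D:=\frac1T\sum_{t<T}D_t\le\frac{B^2}{2\eta R}+\frac{\eta\sigma^2}2$. If $\sigma=0$, this holds for every schedule.

Let $h_m$ be $f_m$ with the terms $\phi_i,\phi_j$ removed, and define
$$c_t^m=\nabla h_m(x_t^m)-\nabla h_m(x_t'^m),\qquad C_t=\mathbb E\sum_m\langle c_t^m,\delta_t^m\rangle\ge0 .$$
The next lemma is the main step.

**Lemma 2.** For every schedule and every integer $t\geq 0$,
$$\Psi_{t+1/2}+V_{t+1/2}\le\Psi_t+V_t-\frac{\gamma n}8C_t+2\gamma G_t\big(\mathbb E\|\delta_{t+1/2}^a-\delta^b_{t+1/2}\|^2\big)^{1/2}.$$

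A stability bound for $\Psi_t$ alone would pay for $\|\delta^a\|$, which survives averaging. Adding $V_t$ replaces it by $\|\delta^a-\delta^b\|$, which averaging erases. It remains to pass from the local losses to $f$.

**Lemma 3.** For every schedule and every integer or half-integer $t$,
$$\mathbb Ef(\hat x_t)-f(x_*)\le2D_t+L\min\Big\{V_t,\ \frac{8(\Psi_t-U_t)}N+\frac{4U_t}n\Big\}.$$

Together, the three lemmas give the rate
$$\mathcal E(\eta,R)=\frac{B^2}{\eta R}+\sigma^2\min\{\eta,L\eta^2\}+\theta\Big(L\eta^2\sigma^2+\frac{\eta L^2B^2}{nR}\Big).\tag{2}$$

**Theorem 1.** For the random schedule and $\eta\le n/L$, we have $\mathrm{Err}\lesssim\mathcal E(\eta,R)$.

In particular, the stepsize $1/L$ used in the experiments of [1] is covered for up to $n$ local steps.

### 2.3 Lower bound

Every term of (2) is necessary, and nothing is gained by taking $\eta>n/L$.

**Theorem 2.** Let $H\ge30$ and $\tau\ge1/L$. For both the random and the periodic schedule,
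$$\mathrm{Err}\gtrsim\mathcal E\big(\min\{\eta,n/L\},R\big).$$

The last term of (2) comes from the following construction. Many samples tie a shared coordinate $y$ to a private coordinate of their own, and one further sample pushes $y$. The push is transmitted mainly to the private coordinates of the samples on the same device. The averaged model therefore records which samples those are, and no single value of $y$ then fits all the data. Private coordinates are a familiar tool in overfitting examples [16]. Here they make the *training* loss large.

For $\eta\le\frac1{4L}$, Theorem 2 matches (1), which confirms the remark of [1] in that range.

### 2.4 Local GD vs GD

Let $R_*(\epsilon)$ be the infimum of $R$ over all $\gamma,H,T$ for which the random schedule has $\mathrm{Err}\le\epsilon$. Write $R_{\rm GD}=LB^2/\epsilon$.

**Corollary 1.** Let $\sigma^2/L\le\epsilon<LB^2/16$ and $\nu=\min\{n,L\epsilon/\sigma^2\}$. Then
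$$R_*(\epsilon)\asymp1+\frac{R_{\rm GD}}S,\qquad S=\max\Big\{\sqrt\nu,\ \nu\min\Big\{1,\frac N{R_{\rm GD}}\Big\}\Big\}.$$
The upper bound is attained with $T\lesssim R_{\rm GD}$ gradient steps in total.

For $\sigma=0$ we have $\nu=n$, and there are three phases.

| Accuracy | Rounds | Saving $S$ |
|---|---|---|
| $\epsilon\ge\frac{LB^2}N$ | $1+\frac{LB^2}{n\epsilon}$ | $n$ |
| $\frac{LB^2}{N\sqrt n}\le\epsilon\le\frac{LB^2}N$ | $\frac{L^2B^4}{nN\epsilon^2}$ | $\frac{nN\epsilon}{LB^2}$ |
| $\epsilon\le\frac{LB^2}{N\sqrt n}$ | $\frac{LB^2}{\sqrt n\,\epsilon}$ | $\sqrt n$ |

The transitions occur after about $M$ and $N$ rounds. In the first phase, local GD also needs fewer than the $\sqrt{R_{\rm GD}}$ rounds of accelerated GD when $1\ll R_{\rm GD}\ll n^2$.

### 2.5 Random vs periodic synchronization

Theorem 1 uses the randomness of the schedule only to ensure that every step is followed by averaging with probability at least $1/H$. For periodic schedules we prove the following.

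**Theorem 3.** Let $\sigma=0$, let the schedule be periodic with $R$ an integer, and put $\tilde x=\frac1R\sum_{p=1}^R\hat x_{pH}$. Then
$$\mathbb Ef(\tilde x)-f(x_*)\lesssim\frac{B^2}{\eta R}+\omega\,\theta\,\frac{\eta L^2B^2}{nR},$$
where $\omega=1+\min\{\eta L,R/M\}$ in general and $\omega=1$ for quadratic losses.

Our examples with $\sigma=0$ are least squares problems, and their analysis also applies to $\tilde x$. Hence the table is exact for periodic local GD on quadratics. For general convex losses, Theorem 3 gives the full saving $n$ in the first phase and a saving of at least $n^{1/3}$ afterwards. We have not determined whether periodic schedules attain (2) in general.

# Supplementary Material

## 3 Proofs

We start with four elementary facts. For convex $L$-smooth $h$,
$$D_h(x,y)\ge\tfrac1{2L}\|\nabla h(x)-\nabla h(y)\|^2,\qquad\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge\tfrac1L\|\nabla h(x)-\nabla h(y)\|^2.\tag{3}$$
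Smoothness of $D_h(\cdot,x_*)$, Young's inequality and (3) give
$$D_h(y,x_*)\le2D_h(x,x_*)+L\|x-y\|^2.\tag{4}$$

Let $s^2=\frac1N\sum_l\|\nabla\phi_l(x_*)\|^2$. Sampling without replacement gives $\mathbb E\|\nabla f_m(x_*)\|^2=s^2\frac{M-1}{N-1}$, so $s^2\le2n\sigma^2$. By (3),
$$G_t^2\le4n\sigma^2+4LD_t.\tag{5}$$

Finally, the law of $(\pi,i,j)$ has two symmetries.

- Exchanging $i$ and $j$ exchanges $a$ and $b$ and fixes $\delta$.
- Exchanging $\pi$ and $\pi'$ exchanges $a$ and $b$, exchanges the two runs, and negates $\delta$.

If $a=b$, the two runs coincide.

### Proof of Lemma 1

Let $A_t=\mathbb E\frac1M\sum_m\|x_t^m-x_*\|^2$, $\xi_m=\nabla f_m(x_*)$ and $v_m=\nabla f_m(x_t^m)-\xi_m$. By (3),
$$\langle v_m,x_t^m-x_*\rangle=D_{f_m}(x_t^m,x_*)+D_{f_m}(x_*,x_t^m)\ge D_{f_m}(x_t^m,x_*)+\tfrac1{2L}\|v_m\|^2 .$$
Since $\gamma\le1/L$, this yields
$$\|x^m_{t+1/2}-x_*+\gamma\xi_m\|^2=\|x_t^m-x_*-\gamma v_m\|^2\le\|x_t^m-x_*\|^2-2\gamma D_{f_m}(x_t^m,x_*).$$
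Expand the left side, average over $m$, and use $\sum_m\xi_m=0$ and Cauchy–Schwarz. We get
$$A_{t+1/2}\le A_t-2\gamma D_t+2\gamma\sigma\sqrt{V_{t+1/2}}.$$

Averaging reduces the mean squared distance to $x_*$ by the variance of the local models. This settles the case $\sigma=0$. Under the random schedule, averaging has conditional probability at least $1/H$ given $\pi,i,j$ and the past. Hence
$$A_{t+1}\le A_{t+1/2}-V_{t+1/2}/H\le A_t-2\gamma D_t+\gamma^2H\sigma^2.$$
Summing over $t$ proves the claim. ∎

### Proof of Lemma 2

We drop the index $t$ and write $+$ for $t+1/2$. Put
$$u^m=\nabla f_m(x^m),\quad \Delta^m=u^m-u'^m,\quad Z=\mathbb E\sum_m\|\Delta^m\|^2,\quad g_l=\nabla\phi_l(x^{\pi(l)}),\quad g_l'=\nabla\phi_l(x'^{\pi'(l)}).$$
Then $\Delta^m=c^m+e^m$. If $a\ne b$, we have $e^a=(g_i-g_j')/n$ and $e^b=(g_j-g_i')/n$. In all other cases $e^m=0$.

*The change of $\Psi$.* Since $\delta^m=\delta^m_++\gamma\Delta^m$,
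$$\|\delta_+^m\|^2=\|\delta^m\|^2-2\gamma\langle c^m+e^m,\delta_+^m\rangle-\gamma^2\|\Delta^m\|^2 .$$
By (3) and $\gamma L\le1$,
$$\langle c^m,\delta^m_+\rangle\ge\tfrac14\langle c^m,\delta^m\rangle+\tfrac3{4L}\|c^m\|^2-\gamma\|c^m\|\|\Delta^m\|\ge\tfrac14\langle c^m,\delta^m\rangle-\tfrac\gamma3\|\Delta^m\|^2 .$$
By the two symmetries,
$$n\,\mathbb E\sum_m\langle e^m,\delta_+^m\rangle=\mathbb E\big[\langle g_i-g_j',\delta_+^a\rangle+\langle g_j-g_i',\delta_+^b\rangle\big]=4\,\mathbb E\langle g_i,\delta_+^a\rangle .$$
Therefore
$$\Psi_+\le\Psi-\tfrac{\gamma n}8C-\tfrac{\gamma^2n}{12}Z-2\gamma\,\mathbb E\langle g_i,\delta_+^a\rangle.\tag{6}$$

*The change of $V$.* Given $\pi$ and the schedule, $a$ and $b$ are independent and uniform. Given also $a$ and $b$, the mean of $g_i$ is $u^a$. Expanding $\|x^m_+-\hat x_+\|^2$ as above therefore gives
$$V_+=V-2\gamma\,\mathbb E\langle g_i,x_+^a-x_+^b\rangle-\tfrac{\gamma^2}2\mathbb E\|u^a-u^b\|^2.\tag{7}$$

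*The cancellation.* In the sum of (6) and (7), the vector $g_i$ is paired with
$$\delta_+^a+x_+^a-x_+^b=(\delta_+^a-\delta_+^b)+(x_+^a-x_+'^b).$$
Note that $g_i=\nabla\phi_i(x^a)$ and $g_i'=\nabla\phi_i(x'^b)$ are gradients of the same convex function. The second symmetry and (3) give
$$\begin{aligned}2\,\mathbb E\langle g_i,x_+^a-x_+'^b\rangle&=\mathbb E\langle g_i-g_i',\ x^a-x'^b-\gamma(u^a-u'^b)\rangle\\&\ge-\tfrac{L\gamma^2}4\mathbb E\|u^a-u'^b\|^2\ \ge\ -\tfrac\gamma2\mathbb E\|u^a-u^b\|^2-\tfrac\gamma4Z .\end{aligned}$$
The last step uses $u^a-u'^b=u^a-u^b+\Delta^b$ and $2\mathbb E\|\Delta^b\|^2=\mathbb E(\|\Delta^a\|^2+\|\Delta^b\|^2)\le Z$.

After multiplication by $-\gamma$, these two terms are absorbed by the negative terms of (7) and (6), because $n\ge3$. What remains is $-2\gamma\mathbb E\langle g_i,\delta_+^a-\delta_+^b\rangle$, and Cauchy–Schwarz finishes the proof. ∎

### Proof of Lemma 3

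We have $f(\hat x_t)-f(x_*)=\frac1M\sum_mD_{f_m}(\hat x_t,x_*)$, so (4) gives the bound $2D_t+LV_t$.

For the other bound, use Jensen's inequality, the independence of $i$ and $b$ given $\pi$, and (4):
$$\mathbb Ef(\hat x_t)-f(x_*)\le\mathbb E\,D_{\phi_i}(x_t^b,x_*)\le2\,\mathbb E\,D_{\phi_i}(x_t'^b,x_*)+L\,\mathbb E\|\delta_t^b\|^2 .$$
The first term on the right equals $2D_t$, since $b=\pi'(i)$. Next, $\mathbb E\|\hat\delta_t\|^2=4(\Psi_t-U_t)/N$. By the first symmetry, $2\mathbb E\|\delta_t^b-\hat\delta_t\|^2\le4U_t/n$. Now apply $\|\delta_t^b\|^2\le2\|\hat\delta_t\|^2+2\|\delta_t^b-\hat\delta_t\|^2$. ∎

### Proof of Theorem 1

If $\eta L\le1/4$, apply (1) to each assignment and schedule and take expectations. We may treat $T$ as a synchronization time here, since this does not change $\bar x_T$. So assume $\eta L>1/4$, in which case $\eta\le4\min\{\eta,L\eta^2\}$.

Since $\mathbb E\|\delta^a-\delta^b\|^2\le8U/n$, the last term of Lemma 2 is at most $\frac{U_{t+1/2}}{2H}+\frac{16\gamma^2H}nG_t^2$. Averaging removes the variances of both $(x^m)_m$ and $(\delta^m)_m$, and it has conditional probability at least $1/H$. Hence
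$$\Psi_{t+1}+V_{t+1}\le\Psi_t+V_t-\frac1H\Big(V_{t+1/2}+\frac12U_{t+1/2}\Big)+\frac{16\gamma^2H}nG_t^2 .$$
Put $Q=\frac{16\gamma^2H}n\sum_{t<T}G_t^2$. The quantities $\Psi,U,V$ start at zero, and averaging does not increase them. Summing gives
$$\max_{t\le T}\Psi_t\le Q,\qquad\frac1T\sum_{t<T}\Big(V_t+\frac12U_t\Big)\le\frac QR .$$
By Jensen's inequality and Lemma 3,
$$\mathbb Ef(\bar x_T)-f(x_*)\le2\bar D+L\min\Big\{\frac QR,\ \frac{8Q}N+\frac{8Q}{nR}\Big\}\le2\bar D+8\theta L\frac QR .$$
Finally, (5), Lemma 1 and $\eta L\le n$ give
$$\frac QR\le64\eta^2\Big(\sigma^2+\frac{L\bar D}n\Big)\le96\eta^2\sigma^2+\frac{32\eta LB^2}{nR}.$$
Substituting this and Lemma 1 proves the theorem. ∎

### Proof of Theorem 2

With probability at least $1/2$, there are at most $6R$ synchronizations in $[1,T]$. Fix such a schedule. None of the examples below depends on it. Since $\mathrm{Err}$ is a supremum, one example for each term suffices. Losses that are not specified are zero, and $x_*=0$ throughout. Put $\tilde\eta=\min\{\eta,n/L\}$.

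Examples 2 and 3 adapt known mechanisms to shuffled data: nearly parallel solution sets, as in [4], and bias caused by a change of curvature, as in [6, 3, 8].

**Example 1: the term $B^2/(\eta R)$.** Let every $\phi_i$ be $\mu x^2/2$ with $\mu=\frac12\min\{L,1/\tau\}$, and let $x_0=B$. All iterates are at least $(1-\mu\tau)B\ge B/2$. Thus, with no condition on $H$ or $\tau$,
$$\mathrm{Err}\ge\tfrac1{16}\min\{L,1/\tau\}B^2.\tag{8}$$

**Example 2: the term $LB^2/(nR)$.** Suppose that each $f_m$ is a nonnegative quadratic form vanishing at a vector $v^m$, and that $\frac1M\sum_m\|v^m-\hat v\|^2\le\frac1{100R}$. Local steps preserve
$$\frac1M\sum_m\langle x^m,v^m\rangle=\langle\hat x,\hat v\rangle+\frac1M\sum_m\langle x^m-\hat x,v^m-\hat v\rangle,$$
and averaging deletes the last term.

Local steps do not increase $\frac1M\sum_m\|x^m\|^2$, and averaging lowers it by the variance. So the variances at all synchronizations up to time $t$, together with the variance at time $t$, sum to at most $B^2$. There are at most $7R$ of them, and Cauchy–Schwarz gives $|\langle\hat x_t-x_0,\hat v\rangle|\le0.27B$.

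- If $M\ge100R$, let $\lfloor\frac M{100R}\rfloor$ losses equal $Lx^2/2$ on $\mathbb R$, and let $x_0=B$. Take $v^m=0$ if device $m$ holds one of them and $v^m=1$ otherwise. Then $\hat v\ge0.99$.
- If $M<100R$, take the two losses $\frac L4(y\pm\rho x)^2$ with $\rho^2=\frac M{200R}$, and start at $(x,y)=(B,0)$. With probability at least $1/2$ they lie on different devices. Take $v^m=(1,\mp\rho)$ on those devices and $v^m=(1,0)$ elsewhere.

In both cases the $x$-coordinate of every $\hat x_t$ is at least $B/2$, so the error is at least $LB^2/(1600nR)$. Together with (8), this gives the term $B^2/(\tilde\eta R)$.

**Example 3: the term $\sigma^2\min\{\eta,L\eta^2\}$.** Let $\lambda=\min\{L/3,1/(2\eta)\}$. For $(y,z)\in\mathbb R^N\times\mathbb R$, define
$$\psi(y,z)=\lambda\operatorname{dist}^2\big((y,z),\{\|y\|\le z\}\big)+\tfrac\lambda2z^2,\qquad\phi_i=\psi-g\Big(y_i-\frac1N\sum_ly_l\Big).$$
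The function $f=\psi$ is convex and $3\lambda$-smooth. For $z\ge0$ it equals $\frac\lambda2(\|y\|-z)_+^2+\frac\lambda2z^2$. We can choose the constant $g$ so that, for every assignment, $f_m=\psi-\sigma\langle v^m,y\rangle$ with unit vectors $v^m$ that sum to zero.

Start at $0$. By induction, $x_t^m=(r_tv^m,z_t)$ with $r_t,z_t\ge0$. Averaging resets $r$ to zero, and a local step gives
$$r_+=r+\gamma\sigma-\gamma\lambda(r-z)_+,\qquad z_+=z+\gamma\lambda(r-z)_+-\gamma\lambda z\ge(1-2\gamma\lambda)z+\gamma\lambda r .$$
Let $\ell_t$ be the number of steps since the last synchronization. Since $\lambda r\le\lambda\eta\sigma\le\sigma/2$, we have $r_t\ge\gamma\sigma\ell_t/2$.

The first $T'=\lfloor T/2\rfloor\ge7T/15$ times fall into at most $7R$ epochs. By Cauchy–Schwarz and $H\ge30$,
$$\sum_{t<T'}\ell_t\ge\frac{T'}2\Big(\frac{T'}{7R}-1\Big)\ge\frac{TH}{130}.$$
Unrolling the recursion for $z$ and using $\lambda\tau\ge1/3$ gives
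$$\sum_{t<T}z_t\ge\frac12\sum_{t<T}r_t\big(1-(1-2\gamma\lambda)^{T-1-t}\big)\ge\frac18\sum_{t<T'}r_t\gtrsim T\eta\sigma .$$
The error is therefore $\gtrsim\lambda\eta^2\sigma^2\gtrsim\sigma^2\min\{\eta,L\eta^2\}$.

**The last term.** If $\theta\tilde\eta L\le16000$, the last term of $\mathcal E(\tilde\eta,R)$ is at most $16000$ times the sum of the first two, and we are done. Otherwise both $\theta n$ and $\theta\eta L$ exceed $16000$. With $K=\lfloor\min\{R,N/2\}\rfloor$ and $k=K/M$, this implies
$$R\ge M,\qquad K\ge\theta N/4,\qquad k\ge4000,\qquad\eta LK/N\ge4000.\tag{9}$$

Both remaining examples contain the $K$ losses
$$\phi_l=\tfrac L4(y-\beta z_l)^2\quad(1\le l\le K),\qquad\beta^2=\frac K{6000R},$$
in scalar coordinates $y,z_1,\dots,z_K$ that start at zero. These losses are $L$-smooth, since $\beta\le1$.

Let $\mathcal K_m$ be the set of these samples held by device $m$. Write $w_l=\beta z_l$ and $\alpha=\gamma L/(2n)$. Suppose that one device $a$ feels an additional force $q_t$ along $y$. A local step on device $m$ is then
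$$y_+=y-\alpha\sum_{l\in\mathcal K_m}(y-w_l)+\gamma q_t\mathbf 1_{m=a},\qquad(w_l)_+=w_l+\alpha\beta^2(y-w_l)\mathbf 1_{l\in\mathcal K_m}.\tag{10}$$

**Lemma 4.** Assume (9) and $k/2\le|\mathcal K_a|\le3k/2$. Let $F>0$ and $Y=\eta F/500$.

1. If $q_0,\dots,q_{t-1}\in[0,F]$ for some $t\le T$, then all $y^m$ and $w_l^m$ lie in $[0,Y]$ up to time $t$.
2. Suppose that $q_t\in[F/2,F]$ for all $t<T$. Let $\mathcal K'\subseteq\{1,\dots,K\}\setminus\mathcal K_a$ have at least $k/2$ elements. At $\bar x_T$, the mean of $w_l$ over $\mathcal K_a$ exceeds its mean over $\mathcal K'$ by at least $Y/120$.

*Proof.* Apart from the force, all updates are convex combinations, so all values are nonnegative. Put $k_a=|\mathcal K_a|$ and
$$P=y^a+\frac M{\beta^2}\sum_{l\in\mathcal K_a}\hat w_l,\qquad P'=\sum_{m\ne a}y^m+\frac M{\beta^2}\sum_{l\notin\mathcal K_a}\hat w_l .$$
A local step raises $P$ by $\gamma q_t$ and leaves $P'$ unchanged. Averaging moves the amount $y^a-\hat y\le y^a$ from $P$ to $P'$. Thus $P+P'=I_t:=\gamma\sum_{u<t}q_u\le F\tau$.

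We prove part 1 by induction on time. The values $w_l^a$ with $l\in\mathcal K_a$ coincide, and we call their common value $w$. At the start of an epoch, $w\le\beta^2F\tau/(Mk_a)$ and $y^a\le Y$. During the epoch, $y^a+k_aw/\beta^2$ grows by at most $\eta F$. Since $R\ge M$,
$$w\le\frac{\beta^2}{k_a}\Big(\frac{F\tau}M+Y+\eta F\Big)\le\frac{6\beta^2F\tau}K=\frac Y2 .$$
The last inequality of (9) gives $\gamma F\le\alpha k_aY/2$. Hence
$$y^a_+\le(1-\alpha k_a)Y+\alpha k_aY/2+\gamma F\le Y.$$
Every other new value is a convex combination of old ones, which completes the induction.

For part 2, part 1 gives $P'\le6RY=0.012F\tau$ and $y^a\le0.002F\tau$. The mean of $I_t$ over $t<T$ is at least $F\gamma(T-1)/4\ge0.2F\tau$. So at $\bar x_T$,
$$\frac M{\beta^2}\sum_{l\in\mathcal K_a}w_l\ge0.186F\tau,\qquad\frac M{\beta^2}\sum_{l\in\mathcal K'}w_l\le0.012F\tau .$$
In units of $\beta^2F\tau/K=Y/12$, the mean over $\mathcal K_a$ is at least $0.124$ and the mean over $\mathcal K'$ is at most $0.024$. ∎

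Suppose that two disjoint groups of at least $k/2$ values $w_l$ have means at least $Y/120$ apart. Then one of the two means is at distance at least $Y/240$ from $y$. The $K$ losses therefore contribute to $f$ at least
$$\frac L{4N}\cdot\frac k2\Big(\frac Y{240}\Big)^2\gtrsim\frac{\theta L\eta^2F^2}M.\tag{11}$$

The force will come from one or two extra samples. Two given samples lie on different devices with probability at least $1/2$. Condition on the devices of the extra samples, assumed distinct if there are two. For each such device $a$, the count $|\mathcal K_a|$ is hypergeometric, with mean in $[(1-1/n)k,\,k]$ and variance at most $k$. By Chebyshev's inequality, it lies in $[k/2,3k/2]$ with probability at least $0.99$. We work on the resulting event, which has probability at least $0.49$.

**Example 4: the term $\theta\tilde\eta L^2B^2/(nR)$.** Add a coordinate $v$ that starts at $B$, and one loss
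$$\tfrac\lambda2(y-\rho v)^2,\qquad\lambda=\min\{L/2,n/\eta\},\qquad\rho^2=\frac N{8\lambda\tau}.$$
Its smoothness constant is $\lambda+N/(8\tau)\le L$, since (9) and $K\le R$ give $L\tau\ge4000N$. All losses are minimized at $0$.

On the device $a$ holding this loss, the force is $q_t=\frac\lambda n(\rho v_t^a-y_t^a)$, and a local step lowers $v^a$ by $\gamma\rho q_t$. Put $F=\lambda\rho B/n$. If all earlier forces lie in $[0,F]$, then
$$B\ge v_t^a\ge B-\rho F\Big(\frac\tau M+\eta\Big)\ge B-\frac{2\rho F\tau}M=\frac{3B}4,\qquad0\le y_t^a\le Y\le\frac{\rho B}4 .$$
By induction, $q_t\in[F/2,F]$ for all $t<T$.

Apply Lemma 4 with $\mathcal K'$ the complement of $\mathcal K_a$, which has at least $2k-3k/2$ elements. By (11), the error is
$$\gtrsim\frac{\theta L\eta^2F^2}M=\frac{\theta\,\eta\lambda\,LB^2}{8nR}\ge\frac{\theta\tilde\eta L^2B^2}{16nR}.$$

**Example 5: the term $\theta L\eta^2\sigma^2$.** Add instead the two losses $-nFy$ and $nFy$, with $F^2=M\sigma^2/2$. They cancel in $f$, and $\frac1M\sum_m\|\nabla f_m(0)\|^2\le\sigma^2$.

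Let $a\ne a'$ be their devices. By linearity, the run is the solution of (10) with constant force $F$ on $a$, minus the solution with constant force $F$ on $a'$. Apply Lemma 4 to both solutions. At $\bar x_T$, the means of $w_l$ over $\mathcal K_a$ and $\mathcal K_{a'}$ then differ by at least $Y/60$. By (11), the error is $\gtrsim\theta L\eta^2\sigma^2$.

Since $\tilde\eta\le\eta$, the five examples cover every term of $\mathcal E(\tilde\eta,R)$. ∎

### Proof of Corollary 1

Put $h=\eta L$ and $\zeta=\sigma^2/(L\epsilon)\le1$. Then $1/\nu=\max\{1/n,\zeta\}$, $1\le S\le\nu$, and
$$\frac{\mathcal E(\eta,R)}\epsilon=\frac{R_{\rm GD}}{hR}+\zeta\min\{h,h^2\}+\theta\Big(\zeta h^2+\frac{hR_{\rm GD}}{nR}\Big).$$

*Upper bound.* For constants $c_0\le1\le C_0$, take
$$h=c_0\min\{S,R_{\rm GD}\},\qquad H=\lceil h\rceil,\qquad\gamma=\frac h{LH},\qquad R=\lceil C_0R_{\rm GD}/h\rceil .$$
The three terms are at most $1/C_0$, $c_0$ and $2\theta h^2/\nu$. If $S=\sqrt\nu$, then $\theta h^2/\nu\le c_0^2$. Otherwise, $\theta\le1/n+R/N$ gives $\theta h^2/\nu\le c_0^2+2C_0c_0$. Choose $C_0$ large and then $c_0$ small, and apply Theorem 1. Since $h\ge c_0$, we also have $T=RH\lesssim R_{\rm GD}$.

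*Lower bound.* Suppose that $\mathrm{Err}\le\epsilon$, and put $g=R_{\rm GD}/R$. We must show $g\lesssim S$. By (8), $\tau>1/L$ and $g\le16h$. This settles the case $h<30$.

Otherwise $H\ge h\ge30$, and Theorem 2 applies. With $\tilde h=\min\{h,n\}$, it gives
$$g\lesssim\tilde h,\qquad\zeta\tilde h\lesssim1,\qquad\theta\big(\zeta\tilde h^2+\tilde hg/n\big)\lesssim1 .$$
Hence $g\lesssim\nu$ and $\theta g^2\lesssim\nu$. Since $\theta\ge\min\{1,R_{\rm GD}/(gN)\}$, the second inequality forces $g\lesssim\sqrt\nu$ or $g\lesssim\nu N/R_{\rm GD}$. Thus $g\lesssim S$. ∎

### Proof of Theorem 3

Define
$$Q_p=\Psi_{pH}+\sum_{r=1}^p\big(U_{rH-1/2}+V_{rH-1/2}\big),\qquad Q=\max_{0\le p\le R}Q_p .$$
Since $\sigma=0$, local steps do not increase $D_{f_m}(\cdot,x_*)=f_m-f_m(x_*)$. So $D_{pH-1/2}$ is at most the mean of $D_t$ over its epoch. Apply Lemma 3 at the times $pH-1/2$, where $\Psi-U=\Psi_{pH}$. With Lemma 1, this gives
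$$\mathbb Ef(\tilde x)-f(x_*)\le\frac{B^2}{\eta R}+8\theta L\frac QR .$$

Let $\Gamma_p=\gamma^2H\sum_tG_t^2$, where the sum is over epoch $p$. By (5) and Lemma 1, $\Gamma:=\sum_p\Gamma_p\le2\eta LB^2$. It therefore suffices to prove $Q\lesssim\omega\Gamma/n$.

Fix the epoch starting at $pH$. Below, sums run over this epoch and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Let $X$ be the largest value of $\|\delta^a-\delta^b\|$ in the epoch. Lemma 2 gives
$$Q_{p+1}-Q_p\le2\sqrt{\Gamma_p}\,\|X\|_2-\frac{\gamma n}8\sum_tC_t.\tag{12}$$
Let $\delta^\circ$ be the common value of the $\delta^m$ at the start of the epoch. For $m\in\{a,b\}$, put
$$E_m=\gamma\sum_t\|e_t^m\|,\qquad Z_m=\gamma\sum_t\langle c_t^m,\delta_t^m\rangle,$$
with $e_t^m$ as in the proof of Lemma 2. Then $\|E_m\|_2\le2\sqrt{\Gamma_p}/n$ and $\mathbb E(Z_a+Z_b)\le\gamma\sum_tC_t$.

*The bounds with $\omega=1+\eta L$ and $\omega=1$.* We claim that, before averaging,
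$$\|\delta^m-\delta^\circ\|\le3E_m+\sqrt{\omega'Z_m}\qquad(m\in\{a,b\}),\tag{13}$$
with $\omega'=\eta L$ in general and $\omega'=2$ for quadratics. The general case follows from $\|c^m\|^2\le L\langle c^m,\delta^m\rangle$ and Cauchy–Schwarz.

For quadratics, $c^m=A\delta^m$, where $W=I-\gamma A$ has eigenvalues in $[0,1]$. Write $\|v\|_A^2=\langle v,Av\rangle$. Diagonalizing $A$ shows that, for every $v$ and $r$,
$$\|v-W^rv\|^2\le\|v\|^2-\|W^rv\|^2\le2\gamma\sum_{u<r}\|W^uv\|_A^2,\qquad\gamma\sum_{u\ge0}\|W^uv\|_A^2\le\|v\|^2 .$$
After $r$ steps of the epoch, $\delta^m=W^r\delta^\circ-\gamma\sum_{u<r}W^{r-1-u}e^m_{pH+u}$. The second estimate and Minkowski's inequality give
$$\Big(\gamma\sum_{u<H}\|W^u\delta^\circ\|_A^2\Big)^{1/2}\le\sqrt{Z_m}+E_m.$$
The first estimate then gives $\|\delta^m-\delta^\circ\|\le E_m+\sqrt2(\sqrt{Z_m}+E_m)$, which proves (13).

By (13), $\|X\|_2\le12\sqrt{\Gamma_p}/n+(2\omega'\gamma\sum_tC_t)^{1/2}$. Young's inequality in (12) yields $Q_{p+1}-Q_p\le(24+16\omega')\Gamma_p/n$. Summing over $p$ gives both bounds.

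*The bound with $\omega=1+R/M$.* By (3), a gradient step on $h_m$ is nonexpansive, so $\|\delta^m\|\le\|\delta^\circ\|+E_m$. Also $\mathbb E\|\delta^\circ\|^2=4\Psi_{pH}/N\le4Q/N$. Now (12) gives
$$Q_{p+1}-Q_p\le8\sqrt{\Gamma_pQ/N}+8\Gamma_p/n.$$
Summing and applying Cauchy–Schwarz, we get $Q\le8\sqrt{QR\Gamma/N}+8\Gamma/n$. Hence $Q\le(16+64R/M)\Gamma/n$. ∎
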